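\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\title{Constant Expected Memory per Example\\for Stochastic Average Gradient Training\\of Conditional Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\norm#1{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
Stochastic average gradient methods train a conditional random field (CRF) with one inference call per iteration, at the price of storing a table of marginals for each of the $n$ examples. We construct a variant of SAGA that stores $O(1)$ numbers per example and $O(\log n)$ vectors of the size of the parameter, both in expectation, for any number of labels and any clique size. It visits independent random examples, which it draws ahead of time. It makes one inference call per iteration, uses no full passes, and needs $O((n+\bar L/\mu)\log(1/\epsilon))$ iterations. Here $\mu$ is the strong-convexity constant and $\bar L$ is the average of the feature-norm bounds on the Lipschitz constants. The exact constants may be used instead for connected pairwise CRFs with bounded local features and the usual transition features. We also prove lower bounds for unbiased estimation from per-example records. On multi-class logistic regression, our trade-off between bits and variance is optimal up to a constant factor. Without parameter sharing, variance of the order of the exact Lipschitz constant can require a constant fraction of the table.
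\end{abstract}

\section{Introduction}

Conditional random fields (CRFs)~\citep{lafferty2001} are log-linear models of structured outputs, and the main cost of fitting one is probabilistic inference. The stochastic average gradient (SAG) method~\citep{leroux2012} and its unbiased relative SAGA~\citep{defazio2014} use inference sparingly. Each iteration runs it once, on one random example, and the iterates converge linearly. To achieve this, both methods remember an old gradient for every example.

In binary logistic regression an old gradient is described by one number. \citet{schmidt2015} observed that in a CRF it is described by the old marginals. For a pairwise model with $V$ vertices, $E$ edges and $K$ labels, this gives
\[
O(VK+EK^2)
\]
numbers per example. The table can still be large. For part-of-speech tagging, \citet{lepriol2018} report 13 GiB of pairwise marginals, about $46{,}000$ per sentence. A clique on $r$ labels needs $K^r$ entries, and \citet{schmidt2015} name such features as an obstacle to using SAG. The alternatives they suggest are to process mini-batches, or to run inference twice per iteration and add periodic full passes.

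We ask how far the table can be shrunk while keeping one inference call on one independently sampled example. We show that its dependence on $V$, $E$, $K$ and the clique size can be removed entirely, provided that the step-size is set from the feature-norm bounds on the Lipschitz constants. For connected pairwise models with bounded local features and shared transition weights, these bounds are within a constant factor of the exact constants.

The construction has two parts. The first is an unbiased estimator of the change in an example's gradient, which reads at most six old marginals on average. The second is a way to keep the sum of the old gradients exact after the gradients have been discarded. It draws the random indices in advance and uses $O(\log n)$ parameter-sized vectors in expectation. We then prove lower bounds on the length of any record that supports unbiased estimation. They show that our estimator is optimal up to a constant factor on multi-class logistic regression, and that the proviso on the Lipschitz constants cannot be dropped for estimators of this kind.

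\section{Conditional Random Fields}

A CRF on a finite set of labelings has $p(y|x,w)\propto\exp(w^TF(x,y))$. Given $n$ examples and $\lambda>0$, we minimize
\begin{equation}
f(w)=\frac1n\sum_{i=1}^n\ell_i(w)+\frac\lambda2\norm{w}^2,\qquad \ell_i(w)=-\log p(y_i|x_i,w).
\end{equation}
We write $w^*$ for the minimizer and $\mu\ge\lambda$ for a strong-convexity constant of $f$.

Fix an example $i$. Its features are a sum over parts $c$, such as vertices, edges or larger cliques:
\[
F(x_i,y)=\sum_cF_c(y_c).
\]
The functions $F_c$ may depend on $x_i$ in any way, and we ignore those that are identically zero. We number the pairs $(c,s)$, where $s$ is a labeling of part $c$, by $j=1,\dots,m_i$. For $j=(c,s)$, let $a_j=F_c(s)$ and $v_j=p(y_c=s|x_i,w)$. An \emph{inference call} returns the vector $v$ of marginals, and then
\begin{equation}
\label{eq:grad}
\nabla\ell_i(w)=\sum_jv_ja_j-F(x_i,y_i).
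\end{equation}

Let $L_i$ be any upper bound on the Lipschitz constant of $\nabla\ell_i(w)+\lambda w$, and let $\bar L=\frac1n\sum_iL_i$. Define
\[
\rho_c=\max_s\norm{F_c(s)},\qquad R_i=\sum_c\rho_c.
\]
The Hessian of $\ell_i$ is the covariance of $F(x_i,y)$, and $\norm{F(x_i,y)}\le R_i$. So $L_i=R_i^2+\lambda$ is always valid. We call it the \emph{feature-norm bound}.

For two distributions we write $H^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ for the squared Hellinger distance. We use three standard facts: $H$ is a metric, it does not increase under marginalization, and $H^2(p,q)\le\KL(p\|q)$.

\section{Related Work}

The table of marginals is common to the linearly-convergent incremental methods that have been applied to CRFs. Online exponentiated gradient keeps one dual parameter for each pair $(c,s)$~\citep{collins2008}, and stochastic dual coordinate ascent (SDCA) keeps the marginals themselves~\citep{lepriol2018}. When the edge features do not depend on the input, \citet{schmidt2015} reduce the table to the vertex marginals and the transition gradient, or $O(VK+K^2)$ numbers. SVRG~\citep{johnson2013} stores no table and recomputes the old gradient instead. \citet{raj2018} interpolate between SVRG and SAGA by keeping several snapshots, and \citet{ying2020} avoid a separate full pass by accumulating the next average during an epoch. Both still recompute old gradients.

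\citet{schmidt2015} obtained a rate depending on $\bar L$ for SAGA with two samples per iteration. \citet{gower2018} and \citet{qian2019} obtained it with one sample and a full table. So the rate in this paper is known, and the contribution is the memory. Our convergence proof uses the usual Lyapunov argument for tables that are refreshed on a separate schedule~\citep{hofmann2015,reddi2015}.

Our records are threshold samples~\citep{duffield2005} whose random numbers are reused at a later time, an idea from survey sampling~\citep{brewer1972}. \citet{cohen2014} estimates distances from such coordinated samples, and also uses the information carried by an item's absence. \citet{carmon2019} reduce variance on the simplex by sampling from the difference of two distributions, both of which are held in memory. \citet{mayekar2021} study compression when the decoder knows a nearby vector in Euclidean distance, where the cost grows with the dimension. What we add is an estimator that never holds the old distribution and whose variance is bounded by the Hellinger distance, with no dependence on the dimension.

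The table below compares the methods on pairwise models. Our row uses the feature-norm bounds and counts memory in expectation.
\begin{center}
\begin{tabular}{lcccc}
 & Numbers per example & Dense vectors & Inference calls per step & Full passes\\
SAG, SAGA, SDCA & $O(VK+EK^2)$ & $O(1)$ & 1 & no\\
SVRG & $0$ & $O(1)$ & 2 & yes\\
This work & $O(1)$ & $O(\log n)$ & 1 & no
\end{tabular}
\end{center}

\section{Stochastic Average Gradient with Sampled Marginals}

We use the sampling rule of \citet{schmidt2015}. A fair coin decides whether a visit is \emph{uniform}, with $i$ drawn uniformly, or \emph{weighted}, with $i$ drawn in proportion to $L_i$. Example $i$ is thus visited with probability
\[
p_i=\frac1{2n}+\frac{L_i}{2n\bar L}.
\]
With old gradients $g_1,\dots,g_n$ and their sum $d$, the SAGA step is
\begin{equation}
\label{eq:step}
w\leftarrow(1-\alpha\lambda)w-\alpha\left(\frac{\hat g}{np_i}+\frac dn\right),
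\end{equation}
where $\hat g=\nabla\ell_i(w)-g_i$. The table is needed for two things: forming $\hat g$, and later removing $g_i$ from $d$. We treat them in turn.

\subsection{Reducing the Memory Requirements}

Let $u$ be the old marginals of example $i$, and let $b>0$ be a budget. For $j=(c,s)$ put $\tau_j=b\rho_c/R_i$. Draw a seed $(\omega_1,\omega_2)$ uniformly from $[0,1)^2$, and let $\xi_j=(\omega_1+j\omega_2)\bmod1$. A \emph{record} of $u$ consists of the seed and the list
\[
\{(j,u_j):\ \xi_j<\tau_ju_j\}.
\]
Later we are given the record and the new marginals $v$, and we must estimate $v-u$.

The two obvious estimators are inadequate. Estimating $u$ from the record alone leaves a variance that does not vanish at $v=u$. Reweighting the differences $v_j-u_j$ on the recorded coordinates gives a variance governed by $\sum_j(v_j-u_j)^2/u_j$, which is huge when an unlikely labeling becomes likely. We avoid this by also using the coordinates that were \emph{not} recorded. If $\xi_j$ is small and $j$ is absent, then $u_j$ must have been small.

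For each $j$, write $\tilde u=\tau_ju_j$, $\tilde v=\tau_jv_j$ and $\gamma=\max\{2,\tilde v\}$, and define $\hat z_j$ by
\begin{equation}
\label{eq:decode}
\tau_j\hat z_j=\begin{cases}
\tilde v-\tilde u & \text{if $j$ is recorded and $\tilde u\ge1$,}\\
\min\{\tilde v/\tilde u,\gamma\}-1 & \text{if $j$ is recorded and $\tilde u<1$,}\\
\gamma\,\mathbb I[\xi_j<\tilde v/\gamma] & \text{if $j$ is not recorded.}
\end{cases}
\end{equation}
The last line does not involve $u_j$, so $\hat z$ can be computed from the record and $v$.

\begin{lemma}
\label{lem:record}
Let $u$ and $v$ be the marginals of example $i$ at parameters $\phi$ and $w$ that do not depend on the seed. The record has at most $b$ entries in expectation, and $\hat g=\sum_j\hat z_ja_j$ satisfies
\[
\E[\hat g]=\nabla\ell_i(w)-\nabla\ell_i(\phi),\qquad
\E\norm{\hat g-\E[\hat g]}^2\le\frac{6R_i^2}{b}\,H^2\big(p(\cdot|x_i,w),\,p(\cdot|x_i,\phi)\big).
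\]
\end{lemma}
The proof is in Appendix A. We use the budget $b_i=6R_i^2/L_i$, which is at most six under the feature-norm bound. Writing a record and computing $\hat z$ each take $O(m_i)$ scalar operations, the same order as reading the marginals.

\subsection{Implementation for CRFs}

We cannot update $d$ with the estimates $\hat g$, because their errors would stay in $d$ forever. Instead we arrange the removal of each gradient at the moment it is computed.

We divide the iterations into rounds whose lengths are independent Poisson variables with mean $2hn$. Here $h\ge1$ is a parameter, and $h=1$ is the main case. During a round, $g_i$ is the gradient from the last uniform visit to $i$ in an earlier round, or zero if there was none. So $d$ changes only between rounds.

With Poisson lengths, the numbers of visits to different examples are independent. We can therefore draw the future visits of one example while its marginals are still available (Algorithm~\ref{alg:schedule}). Each future visit gets a \emph{ticket} that carries its own record. We also learn the round $l$ after which the gradient expires, and we subtract the gradient at once from a buffer $\delta_l$. All gradients that expire in the same round share one buffer. Algorithm~\ref{alg:main} gives the whole method. Lists start empty, buffers start at zero, and both are allocated on first use.

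\begin{algorithm}
\caption{SAGA with sampled marginals}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\{x_i,y_i\}$, $\{L_i\}$, $\lambda$, $w$, $\alpha$, $h$
\STATE $d\leftarrow0$, and call schedule$(i,0,\text{blank})$ for $i=1,\dots,n$
\FOR{$k=1,2,\dots$}
\STATE Shuffle the ticket list $\mathcal T_k$ uniformly at random
\FOR{each ticket $(i,\text{type},S)$ of $\mathcal T_k$, in order}
\STATE $v\leftarrow$ marginals of example $i$ at $w$, and $g\leftarrow\nabla\ell_i(w)$ by~\eqref{eq:grad}
\STATE $\hat g\leftarrow g$ if $S$ is blank, and otherwise $\hat g\leftarrow\sum_j\hat z_ja_j$ by~\eqref{eq:decode}
\STATE Update $w$ by~\eqref{eq:step}
\IF{this is the last uniform ticket of $i$ in $\mathcal T_k$}
\STATE $l\leftarrow$ schedule$(i,k,v)$
\STATE $\delta_k\leftarrow\delta_k+g$, and $\delta_l\leftarrow\delta_l-g$
\ENDIF
\ENDFOR
\STATE $d\leftarrow d+\delta_k$, and free $\delta_k$ and $\mathcal T_k$
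\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{schedule$(i,k,u)$}
\label{alg:schedule}
\begin{algorithmic}[1]
\STATE $l\leftarrow k$
\REPEAT
\STATE $l\leftarrow l+1$
\STATE Draw $N\sim\text{Poisson}(h)$ and $N'\sim\text{Poisson}(hL_i/\bar L)$ independently
\STATE Add $N$ uniform and $N'$ weighted tickets for $i$ to $\mathcal T_l$
\STATE Give each a record of $u$ with budget $b_i$ and a fresh seed (a blank record if $u$ is blank)
\UNTIL{$N\ge1$}
\RETURN $l$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and Memory Analysis}

As in \citet{schmidt2015}, we assume exact arithmetic and count stored numbers.

\begin{proposition}
\label{prop:upper}
Run Algorithm~\ref{alg:main} with $h\ge1$, $b_i=6R_i^2/L_i$ and $\alpha=1/(32h\bar L)$. Let $Q=\max_iR_i^2/L_i$.

(a) The visited examples are independent with distribution $(p_i)$, and each iteration makes one inference call. The iterate $w^{(k)}$ after $k$ rounds, which take $2hnk$ iterations in expectation, satisfies
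\[
\E\norm{w^{(k)}-w^*}^2\le\exp\left(-k\min\left\{\frac14,\frac{n\mu}{16\bar L}\right\}\right)\left[\norm{w^{(0)}-w^*}^2+\frac{n}{16\bar L}f(w^*)\right].
\]

(b) Fix any round, and count everything that is held at some time during it. In expectation there are at most $6hn$ tickets, at most $36hQn$ marginals in their records, and at most $4+(\ln n)/h$ buffers.

(c) The feature-norm bounds give $Q\le1$. Suppose instead that every example is a connected pairwise model with at least one edge, that $\rho_c\le B$ for every vertex and edge, and that two coordinates of $F$ count the edges labeled $(1,1)$ and $(2,2)$. Then $Q\le18B^2$ for every valid choice of the $L_i$, including the exact Lipschitz constants.
\end{proposition}

The proof is in Appendices B and C. Beyond the items in (b), the method holds $O(1)$ parameter-sized vectors and the workspace of a single inference call. So if $Q=O(1)$, the choice $h=1$ gives $O((n+\bar L/\mu)\log(1/\epsilon))$ expected iterations to reduce the bracket in (a) by a factor $\epsilon$, with $O(1)$ numbers per example and $O(\log n)$ vectors. The choice $h=1+\ln n$ needs only $O(1)$ vectors, and multiplies the iterations and the numbers per example by $O(\log n)$.

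\section{Lower Bounds on the Memory}

We now ask whether a different kind of record could do better than Lemma~\ref{lem:record}. A single real number can encode a whole table, so here we count bits.

Fix one example with loss $\ell$, and a precision $P$. Call a parameter \emph{representable} if all of its marginals are multiples of $2^{-P}$. A \emph{scheme} consists of an encoder and a decoder that share a random seed, which is not counted. The encoder maps $\phi$ to a word of a prefix-free binary code. The decoder maps this word and $w$ to a vector $\hat g$. Both know the model, and their computation is unrestricted. The scheme has \emph{variance factor} $\beta$ if, for all representable $\phi$ and $w$,
\begin{equation}
\label{eq:factor}
\E[\hat g]=\nabla\ell(w)-\nabla\ell(\phi),\qquad
\E\norm{\hat g-\E[\hat g]}^2\le\beta\,\KL\big(p(\cdot|x,w)\,\|\,p(\cdot|x,\phi)\big).
\end{equation}
Its \emph{length} is the largest expected word length over representable $\phi$.

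The divergence in~\eqref{eq:factor} is the Bregman divergence of $\ell$. For an $L$-Lipschitz gradient, analyses of SAGA bound the squared gradient difference by $2L$ times this divergence. So $\beta=O(L)$ means that the compression adds no more than a constant multiple of that bound. Lemma~\ref{lem:record} gives $\beta=6R_i^2/b$.

\begin{proposition}
\label{prop:lower}
(a) Consider $K$-class logistic regression, with one part and $F(x,y)=e_y\in\mathbb R^K$. Let $K\ge2$ be a power of two, let $P\ge2\log_2K+2$, and let $0\le\beta\le1$. The least length of a scheme with variance factor $\beta$ lies between
\[
\frac{P}{24}\min\left\{K,\frac1\beta\right\}\qquad\text{and}\qquad10P\min\left\{K,\frac1\beta\right\}.
\]

(b) Consider $V$ unconnected binary labels with separate weights, so that $F(x,y)=y\in\{0,1\}^V$ and $\nabla\ell$ is $\frac14$-Lipschitz. For $P\ge3$ and $\beta\ge0$, every scheme with variance factor $\beta$ has length at least
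\[
\frac{V(P-2)}{2+11\beta}.
\]
\end{proposition}

The proof is in Appendix D. Part (a) determines the trade-off up to a constant factor. At $\beta=0$ it says that the full table is optimal if the gradient difference must be exact. For $\beta\ge1/K$ it says that our records are optimal, including the $P$ bits spent on each entry. Part (b) shows that smoothness alone does not make the table compressible. At the exact Lipschitz constant of that model, a constant fraction of the table must be kept. Thus some condition like the bound on $Q$ is necessary for schemes of this kind.

\section{Discussion}

When $Q$ is bounded, a CRF needs the same order of memory per example as binary logistic regression. In particular, features on many labels no longer enlarge what must be kept between visits.

The results have several limitations. SVRG already attains the same order of total inference calls without a table. Our gain over it is the removal of the second call and of the full passes. The buffers can dominate our memory when there are very many features, and the method must be able to draw its own indices in advance. We analyze the unbiased update with fixed constants $L_i$, and our step-size is eight times smaller than the one in Proposition~1(b) of \citet{schmidt2015}. We do not analyze the biased SAG update or the line-search used in their experiments, and we report no experiments. Finally, Proposition~\ref{prop:lower} concerns unbiased per-example records, and is not a memory lower bound for every optimization algorithm.

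It remains open whether $O(1)$ numbers per example and $O(1)$ dense vectors can be achieved together, under independent sampling, with no logarithmic loss in the rate.

\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:record}}

Each $\xi_j$ is uniform on $[0,1)$, so the expected number of entries is at most
\[
\sum_j\tau_ju_j=\sum_c\frac{b\rho_c}{R_i}=b.
\]
The $\xi_j$ are also pairwise independent. Indeed, for $j\ne j'$ the difference $\xi_{j'}-\xi_j=(j'-j)\omega_2\bmod1$ is uniform, and $\xi_j$ is uniform given $\omega_2$.

Fix $j$ and let $Z=\tau_j\hat z_j$, which is a function of $\xi_j$. We claim that
\begin{equation}
\label{eq:scalar}
\E[Z]=\tilde v-\tilde u,\qquad\mathrm{Var}(Z)\le6\big(\sqrt{\tilde v}-\sqrt{\tilde u}\big)^2.
\end{equation}
If $\tilde u\ge1$, then $j$ is always recorded and $Z=\tilde v-\tilde u$. If $\tilde u=0$, then no labeling has $y_c=s$, so $\tilde v=0$ and $Z=0$. So let $0<\tilde u<1$. Coordinate $j$ is recorded with probability $\tilde u$. Since $\tilde v/\gamma\le1$, it is unrecorded and has $\xi_j<\tilde v/\gamma$ with probability $\max\{\tilde v/\gamma-\tilde u,0\}$. Hence
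\[
\E[Z]=\min\{\tilde v,\gamma\tilde u\}-\tilde u+\max\{\tilde v-\gamma\tilde u,0\}=\tilde v-\tilde u.
\]
For the variance there are three cases.
\begin{itemize}
\item Suppose $\tilde v\le2\tilde u$. Then $\gamma=2$, and $Z$ equals $(\tilde v-\tilde u)/\tilde u$ with probability $\tilde u$ and zero otherwise. Thus
\[
\E[Z^2]=\frac{(\tilde v-\tilde u)^2}{\tilde u}=\Big(1+\sqrt{\tilde v/\tilde u}\Big)^2\big(\sqrt{\tilde v}-\sqrt{\tilde u}\big)^2,
\]
and $(1+\sqrt2)^2<6$.
\item Suppose $2\tilde u<\tilde v<2$. Then $\gamma=2$, and $Z$ equals $1$ with probability $\tilde u$, equals $2$ with probability $\tilde v/2-\tilde u$, and is zero otherwise. Thus
\[
\E[Z^2]=2\tilde v-3\tilde u=6\big(\sqrt{\tilde v}-\sqrt{\tilde u}\big)^2-\big(2\sqrt{\tilde v}-3\sqrt{\tilde u}\big)^2.
\]
\item Suppose $\tilde v\ge2$. Then $\gamma=\tilde v$ and $Z=\tilde v-\mathbb I[\xi_j<\tilde u]$, so $\mathrm{Var}(Z)\le\tilde u$. Since $\tilde v\ge2\tilde u$, we have $(\sqrt{\tilde v}-\sqrt{\tilde u})^2\ge(\sqrt2-1)^2\tilde u\ge\tilde u/6$.
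\end{itemize}
This proves~\eqref{eq:scalar}. Dividing by $\tau_j$ gives $\E[\hat z_j]=v_j-u_j$ and $\mathrm{Var}(\hat z_j)\le6(\sqrt{v_j}-\sqrt{u_j})^2/\tau_j$. Unbiasedness of $\hat g$ follows from~\eqref{eq:grad}. By pairwise independence,
\[
\E\norm{\hat g-\E[\hat g]}^2=\sum_j\norm{a_j}^2\,\mathrm{Var}(\hat z_j)\le\frac{6R_i}{b}\sum_c\rho_c\,H^2(v_c,u_c),
\]
where $v_c$ and $u_c$ are the marginals on part $c$. Each $H^2(v_c,u_c)$ is at most the squared Hellinger distance between the joint distributions, and $\sum_c\rho_c=R_i$. \qed

\section*{Appendix B: Proof of Part (a) of Proposition~\ref{prop:upper}}

We first describe the law of the iterates without reference to the order in which the random variables are drawn.

Each pair of an example and a round is handled by exactly one call of Algorithm~\ref{alg:schedule}. So the numbers of uniform and weighted tickets are independent Poisson variables, with means $h$ and $hL_i/\bar L$. By Poisson splitting, a shuffled round is a sequence of $M\sim\text{Poisson}(2hn)$ independent visits, with $M$ independent of the visits. Each is a uniform visit to $i$ with probability $1/(2n)$, and a weighted visit to $i$ with probability $L_i/(2n\bar L)$.

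A gradient that is added to $\delta_k$ and subtracted from $\delta_l$ belongs to $d$ exactly during rounds $k+1,\dots,l$. These are the rounds whose tickets carry its records. So $d=\sum_ig_i$ throughout every round. Here either $g_i=\nabla\ell_i(\phi_i)$ and the tickets of $i$ carry records of the marginals at $\phi_i$, or $g_i=0$ and they are blank.

The ticket counts of a round affect no iterate of an earlier round. A seed affects no iterate before its ticket is used, and each ticket is used once. For the purpose of analyzing the iterates, we may therefore draw each visit and its seed at the iteration that uses them.

Now define
\[
D_i(w)=\ell_i(w)-\ell_i(w^*)-\langle\nabla\ell_i(w^*),w-w^*\rangle=\KL\big(p(\cdot|x_i,w^*)\,\|\,p(\cdot|x_i,w)\big),
\]
and $\Delta(w)=f(w)-f(w^*)$. Since $\nabla f(w^*)=0$,
\begin{equation}
\label{eq:avg}
\frac1n\sum_iD_i(w)=\Delta(w)-\frac\lambda2\norm{w-w^*}^2\le\Delta(w).
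\end{equation}
Convexity and smoothness give~\citep[Theorem 2.1.5]{nesterov2004}
\begin{equation}
\label{eq:smooth}
\norm{\nabla\ell_i(w)-\nabla\ell_i(w^*)}^2\le2L_iD_i(w),\qquad\norm{\nabla f(w)}^2\le2\bar L\Delta(w).
\end{equation}
Let $e_i=D_i(\phi_i)$, or $e_i=\norm{\nabla\ell_i(w^*)}^2/(2L_i)$ if the tickets of $i$ are blank. In both cases $\norm{g_i-\nabla\ell_i(w^*)}^2\le2L_ie_i$. Let $\bar e=\frac1n\sum_ie_i$, which is constant within a round.

\begin{lemma}
\label{lem:variance}
Given the past, the direction $\nu=\hat g/(np_i)+d/n+\lambda w$ satisfies $\E[\nu]=\nabla f(w)$ and
\[
\E\norm{\nu}^2\le14\bar L\Delta(w)+12\bar L\bar e.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:record}, $\E[\hat g\mid i]=\nabla\ell_i(w)-g_i$, and averaging over $i$ gives $\E[\nu]=\nabla f(w)$. Comparing both gradients with $\nabla\ell_i(w^*)$ gives
\[
\norm{\nabla\ell_i(w)-g_i}^2\le4L_i(D_i(w)+e_i).
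\]
A blank ticket adds no variance. For any other ticket, Lemma~\ref{lem:record} with $b_i=6R_i^2/L_i$ bounds the variance of $\hat g$ given $i$ by
\[
L_iH^2\big(p(\cdot|x_i,w),p(\cdot|x_i,\phi_i)\big)\le2L_i(D_i(w)+e_i).
\]
Here we used the triangle inequality through $p(\cdot|x_i,w^*)$, followed by $H^2\le\KL$. Thus $\E[\norm{\hat g}^2\mid i]\le6L_i(D_i(w)+e_i)$, and
\[
\E\norm{\nu}^2\le\norm{\nabla f(w)}^2+\E\Big\|\frac{\hat g}{np_i}\Big\|^2\le2\bar L\Delta(w)+\frac1n\sum_i\frac{6L_i}{np_i}(D_i(w)+e_i).
\]
The claim follows from $L_i/(np_i)\le2\bar L$ and~\eqref{eq:avg}.
\end{proof}

Fix a round and condition on the past at its start. Let $w_0,w_1,\dots$ be its iterates. We continue this sequence indefinitely with the same $g_i$, and stop it afterwards at the independent time $M$.

Strong convexity gives $\langle\nabla f(w),w-w^*\rangle\ge\Delta(w)+\frac\mu2\norm{w-w^*}^2$. Using Lemma~\ref{lem:variance} and $14\alpha\bar L\le1$, and writing $\E_t$ for the expectation given the first $t$ steps,
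\begin{equation}
\label{eq:dist}
\E_t\norm{w_{t+1}-w^*}^2\le(1-\alpha\mu)\norm{w_t-w^*}^2-\alpha\Delta(w_t)+12\alpha^2\bar L\bar e.
\end{equation}
Let $I_t$ be the set of examples that had a uniform visit in the first $t$ steps, and let $\psi_i$ be the point of the latest such visit. Put
\[
A_t=\frac1n\sum_{i\in I_t}D_i(\psi_i),\qquad O_t=\frac1n\sum_{i\notin I_t}e_i.
\]
The value of $\bar e$ in the next round is $A_M+O_M$. At each step, each example has a uniform visit with probability $1/(2n)$. By~\eqref{eq:avg},
\begin{equation}
\label{eq:table}
\E_t[A_{t+1}]\le\Big(1-\frac1{2n}\Big)A_t+\frac{\Delta(w_t)}{2n},\qquad\E[O_t]=\Big(1-\frac1{2n}\Big)^t\bar e.
\end{equation}
Let $\theta=\min\{\alpha\mu,1/(2n)\}$. Adding $2n\alpha$ times the first part of~\eqref{eq:table} to~\eqref{eq:dist} cancels $\Delta(w_t)$. Since $A_0=0$, induction gives
\[
\E\big[\norm{w_t-w^*}^2+2n\alpha A_t\big]\le(1-\theta)^t\norm{w_0-w^*}^2+12\alpha^2\bar L\bar e\,t.
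\]
Define the Lyapunov function $T=\norm{w-w^*}^2+2n\alpha\bar e$ at the start of a round, and let $T^+$ be its value at the start of the next. We have $\E[M]=2hn$ and $\E[(1-a)^M]=\exp(-2hna)$. Therefore
\[
\E[T^+]\le\exp(-2hn\theta)\norm{w_0-w^*}^2+\big(12h\alpha\bar L+\exp(-h)\big)\,2n\alpha\bar e.
\]
With $\alpha=1/(32h\bar L)$ we have $2hn\theta=\min\{n\mu/(16\bar L),h\}$ and
\[
12h\alpha\bar L+\exp(-h)\le\tfrac38+\exp(-1)<\exp(-\tfrac14).
\]
So $\E[T^+]\le\exp(-\min\{1/4,n\mu/(16\bar L)\})\,T$, and we chain this over $k$ rounds.

Initially all tickets are blank. Since $\ell_i\ge0$, smoothness gives $\norm{\nabla\ell_i(w^*)}^2\le2L_i\ell_i(w^*)$. Hence initially $\bar e\le f(w^*)$ and $2n\alpha\bar e\le nf(w^*)/(16\bar L)$. \qed

\section*{Appendix C: Proof of Parts (b) and (c) of Proposition~\ref{prop:upper}}

For (b), fix a round $k$. Its own list has $2hn$ tickets in expectation. For $l>k$, the tickets of example $i$ for round $l$ have been drawn by the end of round $k$ exactly when $i$ has no uniform ticket in rounds $k+1,\dots,l-1$. This event has probability $\exp(-h(l-k-1))$, and it is independent of the counts in round $l$. So the expected number of tickets is
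\[
2hn\Big(1+\sum_{r\ge0}\exp(-hr)\Big)\le2hn\Big(1+\frac1{1-\exp(-1)}\Big)<6hn.
\]
Condition on all the ticket counts and shuffles, which determine the tickets being counted. Each record is written with a seed that is independent of the marginals it encodes. By Lemma~\ref{lem:record} it has at most $b_i\le6Q$ entries in expectation. This gives the bound $36hQn$.

Let $k+G_i$ be the first round after $k$ in which $i$ has a uniform ticket, and let $G=\max_iG_i$. Only the buffers $\delta_k,\dots,\delta_{k+G}$ can be allocated during round $k$. Since $\Pr(G_i>r)=\exp(-hr)$,
\[
\E[G+1]\le1+\sum_{r\ge0}\min\{1,n\exp(-hr)\}\le1+\Big\lceil\frac{\ln n}h\Big\rceil+\frac1{1-\exp(-1)}\le4+\frac{\ln n}h.
\]

The first claim of (c) is immediate. For the second, a connected graph with $E\ge1$ has $V\le2E$, so $R_i\le B(V+E)\le3BE$. Let $N_{11}$ and $N_{22}$ be the two counting features. Give both the weight $t$, and set all other weights to zero. By connectivity, the only labelings with $N_{11}+N_{22}=E$ are the constant labelings $1$ and $2$. As $t\to\infty$ each of them has probability tending to $1/2$, so the variance of $(N_{11}-N_{22})/\sqrt2$ tends to $E^2/2$. This variance is the second derivative of $\ell_i$ along a unit vector. Hence $L_i\ge E^2/2$ and $R_i^2/L_i\le18B^2$. \qed

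\section*{Appendix D: Proof of Proposition~\ref{prop:lower}}

At a single scale, the conflict between unbiasedness, variance and length is familiar from gradient compression~\citep{mayekar2021,safaryan2022}. Our encoder does not know how close $w$ will be to $\phi$. The next lemma shows that it must therefore pay at every scale.

\begin{lemma}
\label{lem:info}
Let $\sigma^1,\dots,\sigma^N$ be independent and uniform on $\{-1,1\}^r$. Put
\[
\eta_l=2^{-l-1},\qquad X=\sum_{l=1}^N\eta_l\sigma^l,\qquad X^{<l}=\sum_{k<l}\eta_k\sigma^k,\qquad Z^l=X-X^{<l}.
\]
Let $\omega$ be an independent seed, and let $S$ be a word of a prefix-free code that is determined by $(X,\omega)$. Suppose that for each $l$ some function $\hat Z^l$ of $(S,\omega,X^{<l})$ satisfies
\[
\E[\hat Z^l\mid\sigma^1,\dots,\sigma^N]=Z^l,\qquad\E\norm{\hat Z^l}^2\le C\,\E\norm{Z^l}^2.
\]
Then the expected length of $S$ is at least $rN/(2C)$ bits.
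\end{lemma}
\begin{proof}
Fix $l$ and let $Y=(S,\omega,\sigma^1,\dots,\sigma^{l-1})$. Measuring information in nats, put
\[
J_l=I(\sigma^l;Y)=I(\sigma^l;S\mid\omega,\sigma^1,\dots,\sigma^{l-1}).
\]
By Pinsker's inequality, a sign with mean $a$ has divergence at least $a^2/2$ from a uniform sign. The coordinates of $\sigma^l$ are independent, so
\[
\E\big\|\E[\sigma^l\mid Y]\big\|^2\le2\sum_{k=1}^rI(\sigma^l_k;Y)\le2J_l.
\]
Unbiasedness gives $\E\langle\hat Z^l,\sigma^l\rangle=\E\langle Z^l,\sigma^l\rangle=r\eta_l$. We also have $\E\norm{Z^l}^2\le\frac43r\eta_l^2$. Since $\hat Z^l$ is a function of $Y$, the Cauchy--Schwarz inequality yields
\[
(r\eta_l)^2=\big(\E\langle\hat Z^l,\E[\sigma^l\mid Y]\rangle\big)^2\le\tfrac43Cr\eta_l^2\cdot2J_l.
\]
So $J_l\ge3r/(8C)$. By the chain rule, $\sum_lJ_l=I(\sigma^1,\dots,\sigma^N;S\mid\omega)$, which is at most the entropy of $S$ given $\omega$. By the source coding bound, the expected length is at least $3rN/(8C\ln2)\ge rN/(2C)$.
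\end{proof}

All coordinates of $X$ and $X^{<l}$ lie in $(-\frac12,\frac12)$ and are multiples of $2^{-N-1}$. We use $X$ to define the old parameter and $X^{<l}$ to define the new one.

\begin{proof}[Proof of part (a)]
Here the gradient difference is $v-u$, and every positive distribution on the $K$ classes arises from some parameter. Take $r=K/2$ and $N=P-1-\log_2K\ge P/2$. Let
\[
u=\frac1K(\mathbf 1+X,\ \mathbf 1-X),\qquad v=\frac1K(\mathbf 1+X^{<l},\ \mathbf 1-X^{<l}),
\]
and let $\phi=\log u$ and $w=\log v$. Both are representable, and $v-u=(-Z^l,Z^l)/K$. Since $u_j\ge1/(2K)$,
\[
\KL(v\|u)\le\sum_j\frac{(v_j-u_j)^2}{u_j}\le\frac4K\norm{Z^l}^2.
\]
Split the decoder's output into halves, $\hat g=(\hat g',\hat g'')$, and let $\hat Z^l=\frac K2(\hat g''-\hat g')$. This is unbiased for $Z^l$. By~\eqref{eq:factor},
\[
\E\norm{\hat Z^l}^2\le\frac{K^2}2\E\norm{\hat g}^2\le\frac{K^2}2\Big(\frac2{K^2}+\frac{4\beta}K\Big)\E\norm{Z^l}^2=(1+2K\beta)\,\E\norm{Z^l}^2.
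\]
Lemma~\ref{lem:info} bounds the length from below by
\[
\frac{KN}{4(1+2K\beta)}\ge\frac N{12}\min\Big\{K,\frac1\beta\Big\}\ge\frac P{24}\min\Big\{K,\frac1\beta\Big\}.
\]

For the upper bound, the full table takes $KP$ bits and has no variance. For $\beta>0$, we may instead use Lemma~\ref{lem:record} with $R_i=1$ and $b=6/\beta$. Write each entry as a flag bit, an index of $\log_2K$ bits and a value of $P$ bits, and end the list with the opposite flag. The expected length is at most $(6/\beta)(1+\log_2K+P)+1\le10P/\beta$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $u,v\in(0,1)^V$ now list the probabilities of label $1$. Every such vector arises from some parameter, and the gradient difference is $v-u$. Take $r=V$, $N=P-2$, $u=(\mathbf 1+X)/2$ and $v=(\mathbf 1+X^{<l})/2$. Both parameters are representable. Since $u_k(1-u_k)\ge3/16$, the divergence in~\eqref{eq:factor} is at most
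\[
\sum_k\frac{(v_k-u_k)^2}{u_k(1-u_k)}\le\frac{16}3\norm{v-u}^2.
\]
So $\hat Z^l=-2\hat g$ satisfies the conditions of Lemma~\ref{lem:info} with $C=1+16\beta/3$. The length is therefore at least $V(P-2)/(2+11\beta)$.
\end{proof}

\end{document}
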